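# Optimal Learning before Choice: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian decision maker pays a constant flow cost to observe, one at a time, Brownian signals about two alternatives. Their payoffs are independent, either high or low, and the alternatives differ only in their priors. Ke and Villas-Boas found the optimal strategy in two cases. If the outside option is above a threshold, she learns about the better alternative. If it is no better than the low payoff, she learns about the worse alternative whenever the two beliefs sum to less than one. We give a short, self-contained proof of both results, including the value functions and the exact threshold. Both reduce to bounding the slope of one differential equation, and in log-odds coordinates the bound follows from the form of the equation.

Keywords: *Bayesian Learning; Dynamic Allocation; Optimal Stopping; Verification*

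JEL Classification: C61, D83

## 1. Introduction

An employer with two candidates for one post can interview the first, turn to the second, and come back to the first. At any moment she can hire either one or leave the post empty. Interviews are costly and never conclusive. Whom should she look at next, and when should she stop?

Ke and Villas-Boas (2019), henceforth KV, study this problem for two symmetric alternatives with independent two-point payoffs, Brownian signals, and a constant learning cost. Their main results cover two ranges of the outside option. When it is high enough, the decision maker ignores any alternative whose belief is below a cutoff and learns about the better one (their Theorems 1 and 2). When it is worthless, she learns about the worse alternative if the two beliefs sum to less than one (their Theorem 3). We cite KV by the numbering of their June 2017 working paper.

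We prove all three theorems together. The argument rests on three observations.

1. After a reflection, every piece of the adoption boundary solves the same differential equation, with a parameter equal to 0 or 1.
2. The loss from learning about the wrong alternative is affine along each segment on which the belief moves, and it vanishes at one end. Its sign at the other end says that the boundary has slope at most one in absolute value, measured in log odds.
3. In log odds, the equation shows directly when this bound holds. The threshold outside option comes from the solution through one explicit point.

The candidate value functions, the boundary equations, and the slope condition are due to KV. So is the observation that the line where beliefs sum to one governs the slope condition. Their proof invokes the viscosity theory of Lions (1983), computes a second derivative of the candidate, and follows the first zero of an auxiliary function as the outside option varies. The last step uses comparative statics of the value function. For Theorem 3 they write out the check in one region and describe the other as similar. They obtain the belief process from Karatzas (1984). We need none of these steps, only textbook stochastic calculus and the basic existence and uniqueness theorem for ordinary differential equations. One descriptive clause of their Theorem 2, that the boundary gets closer to the diagonal, needs a qualification, which we give after that theorem.

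The method has several precedents. Mandelbaum et al. (1990) solved a problem of switching between two Brownian motions by smooth fit, and Jacka et al. (2011) verified a switching rule for three diffusions. Our Lemma 1 is a standard argument of this kind. It can be read as separate concavity of the value net of a convex cost of beliefs; see Burkholder (1984) for separate concavity and Morris and Strack (2019) for such costs. Exploiting affine behavior along segments is familiar from work on Bellman functions (e.g., Stolyarov et al. 2023). Learning about the runner-up also arises in other models, including those of Austen-Smith and Martinelli (2018) and Simchi et al. (2026). The latter work in likelihood coordinates, with exactly one good alternative.

Section 2 sets up the problem, Section 3 solves it in the two ranges, and Section 4 concludes. Proofs not given in the text are in the Appendix.

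## 2. Optimal Learning Problem

Each of two alternatives pays $\underline\pi$ or $\underline\pi+\Delta\pi$, independently, and an outside option pays $\pi_0<\underline\pi+\Delta\pi$. The decision maker (DM) pays $c>0$ per unit of time to observe one alternative at a time. The signal is a Brownian motion with variance rate $\sigma^2$ and drift equal to that alternative's payoff.

Measure payoffs from $\underline\pi$ in units of $\Delta\pi$, and multiply time by $(\Delta\pi/2\sigma)^2$. Two parameters remain:

$$x_0=\frac{\pi_0-\underline\pi}{\Delta\pi}<1,\qquad k=\frac{2\sigma^2c}{(\Delta\pi)^3}.$$

Let $\theta_i=\pm1$ indicate whether alternative $i$ is high or low, and let $I_t$ be the alternative observed at time $t$. The centered and rescaled signal $S$ has unit variance rate and drift $\theta_{I_t}$. Let $x_i$ be the posterior probability that $\theta_i=1$, and let $u_i=\frac12\ln\frac{x_i}{1-x_i}$ be half its log odds. Bayes' rule and Itô's formula give

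$$du_i=\mathbf 1_{\{I_t=i\}}\,dS,\qquad dx_i=2x_i(1-x_i)\mathbf 1_{\{I_t=i\}}\,dW,\tag{1}$$

where $W$ is a Brownian motion in the DM's filtration. A strategy consists of a progressively measurable allocation $I$ and a stopping time $\tau$. As in KV, weak solutions of (1) are allowed. The value function is

$$V(\mathbf x)=\sup_{I,\tau}J,\qquad J=\mathrm E\big[g(\mathbf x(\tau))-2k\tau\big],\qquad g(\mathbf x)=\max\{x_1,x_2,x_0\},\tag{2}$$

with $J=-\infty$ if $\mathrm E\tau=\infty$. In the original units the value is $\underline\pi+\Delta\pi\,V$.

We take $\mathbf x\in(0,1)^2$. An alternative with belief 1 is adopted at once. One with belief 0 can be discarded, leaving a single-alternative problem that is trivial if $x_0\le0$ and is solved below otherwise.

Define

$$\varphi(t)=\frac{k}{t^2(1-t)^2},\qquad\text{so that}\qquad\varphi(1-t)=\varphi(t).$$

Given a candidate $\widehat V$, call alternative $i$ *tight* at a belief if $\widehat V_{x_ix_i}=\varphi(x_i)$ almost everywhere (a.e.) near that belief. Call it *slack* if $\varphi(x_i)-\widehat V_{x_ix_i}$ is bounded below by a positive constant a.e. near that belief.

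**Lemma 1.** *Let $\widehat V$ be bounded on $(0,1)^2$, with a locally Lipschitz gradient. Suppose that $\widehat V\ge g$ and that $\widehat V_{x_ix_i}\le\varphi(x_i)$ a.e. for $i=1,2$. Then:*

*(i) Every strategy has $J\le\widehat V$.*

*(ii) Equality holds for a strategy that stops on first reaching $\{\widehat V=g\}$ and learns a tight alternative at almost every earlier time.*

*(iii) The inequality is strict for a strategy that, with positive probability, stops where $\widehat V>g$ or spends positive time learning a slack alternative.*

We use two allocation rules. *Rule L* learns the alternative with the larger belief. *Rule F* learns the alternative whose belief is farther from $1/2$. The Appendix constructs a belief process for each. Ties do not matter: under any allocation $u_1\pm u_2$ has quadratic variation $t$, so beliefs spend zero time on the lines $x_1=x_2$ and $x_1+x_2=1$.

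## 3. Optimal Learning Strategy

From now on we often write $(x,y)$ for $(x_1,x_2)$.

### Single Alternative

Let $0<x_0<1$. The function $\varphi$ has infinite integral at both ends of $(0,1)$. Slide an interval of unit $\varphi$-mass from left to right. Its mean rises continuously and strictly from 0 to 1, so there is exactly one interval $[\underline x,\overline x]$ with

$$\int_{\underline x}^{\overline x}\varphi(t)\,dt=1,\qquad\int_{\underline x}^{\overline x}t\,\varphi(t)\,dt=x_0.\tag{3}$$

These are KV's equations (17) and (18). Both endpoints increase with $x_0$. By symmetry, $\underline x+\overline x-1$ has the sign of $x_0-\frac12$. Put

$$U(x)=\int_{\underline x}^{\overline x}\max\{x,t\}\,\varphi(t)\,dt.\tag{4}$$

Then $U'$ is Lipschitz, $U=x_0$ below $\underline x$, and $U=x$ above $\overline x$. In between, $U''=\varphi$ and $U>\max\{x,x_0\}$. Lemma 1, whose proof also works with one coordinate, shows that $U$ is the value with a single alternative. This is the classical solution of Wald's problem (see Peskir and Shiryaev 2006).

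### The Adoption Boundary

With two alternatives, we let the upper endpoint depend on the other belief. For a boundary $b(y)\in(0,1)$ with locally Lipschitz derivative, define

$$K(x,y)=\int_0^{b(y)}(t-x)^+\varphi(t)\,dt.\tag{5}$$

This function is positive for $x<b(y)$ and zero otherwise. Its gradient is locally Lipschitz:

$$K_x=-\int_x^{\max\{x,b\}}\varphi,\qquad K_y=(b-x)^+\varphi(b)\,b'.\tag{6}$$

For $b(y)>y$, the condition $K_y-K_x=\lambda$ on the diagonal $x=y$ reads

$$(b-y)\,\varphi(b)\,b'+\int_y^b\varphi=\lambda.\tag{7}$$

We need only $\lambda=1$, which is KV's equation (27), and $\lambda=0$.

Write $y=\frac12(1+\tanh v)$ and $b(y)=\frac12(1+\tanh B(v))$. The slope of the boundary in log odds is then

$$B'=b'\,\frac{y(1-y)}{b(1-b)}=b'\sqrt{\varphi(b)/\varphi(y)}.\tag{8}$$

**Lemma 2.** *Let $b>y$ solve (7) on an interval. For $y$ in that interval and $y\le x<b(y)$, we have $K_{xx}=\varphi(x)$ and*

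$$\varphi(y)-K_{yy}=\varphi(y)\,\big(1-B'^2\big)\,\frac{x-y}{b-y}.\tag{9}$$

The inequalities in Lemma 1 therefore come down to $|B'|\le1$. Set $\delta=B-v$, $s=B+v$, and $m=1/(4k)$. In these variables, as shown in the Appendix, equation (7) becomes

$$1+B'=\frac{\cosh\delta+(\lambda m-\delta)/\sinh\delta}{\cosh\delta+\cosh s}.\tag{10}$$

**Lemma 3.** *Consider a solution of (10) that starts with $\delta>0$.*

*(i) If $\lambda=0$, then $-1<B'<0$ until $\delta$ reaches zero. This happens at a finite $v$, and the solution is smooth up to that point, where $B'=-1$.*

*(ii) If $\lambda=1$ and $B'\ge0$ initially, the solution exists for all larger $v$, with $\delta>0$ and $B'>0$.*

*(iii) If $\lambda=1$, then $s$ is strictly increasing, and there is a positive function $\rho$ such that the derivative of $\rho\,(B'-1)$ has the sign of $-s$.*

### Two Alternatives with High-Value Outside Option

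Let $0<x_0<1$. Define $\overline X=b$ as follows. On $(0,\underline x]$ it equals $\overline x$. On $[\underline x,1)$ it solves (7) with $\lambda=1$ and $b(\underline x)=\overline x$. By (3), $b'(\underline x)=0$, so Lemma 3(ii) applies and $b'$ is locally Lipschitz on $(0,1)$.

**Lemma 4.** *There is $x_0^*\in(0,\frac12)$ such that $B'\le1$ everywhere if and only if $x_0\ge x_0^*$. If $x_0>x_0^*$, then $B'<1$ everywhere. If $x_0=x_0^*$, then $B'=1$ at exactly one point.*

By (8), $B'\le1$ is KV's condition (30), so $x_0^*$ is their threshold.

Assume $x_0\ge x_0^*$. Let $\widehat V$ be the symmetric function given for $x\ge y$ by

$$\widehat V(x,y)=\begin{cases}x_0,&x\le\underline x,\\ x+K(x,y),&x\ge\underline x.\end{cases}\tag{11}$$

We check the hypotheses of Lemma 1 on the half-square $x\ge y$.

*Regularity.* Where $y\le\underline x$, we have $\widehat V=U(x)$. Together with (6), this shows that the gradient is locally Lipschitz on the half-square. On the diagonal, $\widehat V_x=\widehat V_y$: above $\underline x$ this is (7), and below $\underline x$ both sides vanish. So the symmetric extension also has a locally Lipschitz gradient. It is bounded, since (3), (7), and $b'\ge0$ give $K\le-K_x\le1$ for $x\ge\max\{y,\underline x\}$.

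*Stopping.* Since $b\ge\overline x$, we have $\widehat V\ge U(x)\ge g$. Moreover, $\widehat V>g$ exactly when $\underline x<x<b(y)$.

*Learning.* In that region $\widehat V_{xx}=\varphi(x)$. Also $\widehat V_{yy}\le\varphi(y)$, by Lemmas 2–4 if $y>\underline x$, and because $\widehat V_{yy}=0$ if $y<\underline x$. Outside the region, the second derivatives vanish a.e.

Lemma 1, applied with Rule L, now gives the following two theorems.

**Theorem 1.** *If $x_0^*\le x_0<1$, and in particular if $\frac12\le x_0<1$, the value function is (11). For $\max\{y,\underline x\}\le x\le b$, with $b=\overline X(y)$, it equals*

$$x+k(1-2x)\left[\ln\frac{1-x}{x}-\ln\frac{1-b}{b}\right]-k\,\frac{(1-2b)(b-x)}{b(1-b)}.\tag{12}$$

Expression (12) is KV's formula (31). It equals $x+K$ because both have second derivative $\varphi(x)$ in $x$, and both have value $b$ and slope 1 at $x=b$.

**Theorem 2.** *Let $x_0^*\le x_0<1$, and let $x_i\ge x_j$ be the current beliefs. It is optimal to take the outside option if $x_i\le\underline x$, to adopt $i$ if $x_i\ge\overline X(x_j)$, and to learn $i$ otherwise. Thus an alternative with belief at most $\underline x$ is never learned or adopted, and the other is then treated as a single alternative. On $[\underline x,1)$ the boundary $\overline X$ is strictly increasing, lies above the diagonal, and tends to 1. Its distance from the diagonal in log odds is strictly decreasing.*

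KV say that the boundary gets closer to the diagonal as the other belief rises. This holds in log odds and in the limit, as just stated. It also holds for the ordinary distance $\overline X(y)-y$ when $x_0\ge\frac12$: then $b+y\ge1$ on $[\underline x,1)$, so (8) gives $b'\le B'<1$. The ordinary distance is not monotone when $x_0=x_0^*$, as we show after the proof of Lemma 4.

### Two Alternatives with Low-Value Outside Option

Now let $x_0\le0$, so that $g=\max\{x,y\}$. Define $\beta$ by $\int_{1/2}^{\beta}\varphi=\frac12$. For $\lambda=0,1$, let $b_\lambda$ solve (7) to the right of $\frac12$ with $b_\lambda(\frac12)=\beta$.

By (7), the two initial slopes are opposite. Lemma 3(i) therefore gives $B_1'(0)=-B_0'(0)\in(0,1)$. Since $s>0$ at the start, parts (ii) and (iii) give $0<B_1'<1$ throughout. By part (i), $b_0$ meets the diagonal at some point $y=1-x^*$, with slope $-1$. Set

$$\overline X(y)=\begin{cases}b_1(y),&\frac12\le y<1,\\ b_0(1-y),&x^*\le y\le\frac12.\end{cases}\tag{13}$$

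Complete the graph $x=\overline X(y)$ over $(0,x^*]$ by the reflection $R(x,y)=(1-y,1-x)$. The two pieces in (13) are KV's $\overline Y$ and $\overline Z$.

**Theorem 3.** *Let $x_0\le0$. The function $\overline X$ is continuously differentiable on $(0,1)$, with $\overline X'>0$, $\overline X(y)>y$, $\overline X(0^+)=0$, and $\overline X(1^-)=1$. It is optimal to adopt alternative $i$ as soon as $x_i\ge\overline X(x_{3-i})$. Until then, it is optimal to learn the alternative with the higher belief if $x_1+x_2\ge1$, and the one with the lower belief if $x_1+x_2<1$.*

*On the wedge $x\ge\max\{y,1-y\}$, the value is $V=x+K$ with $b=\overline X$. Elsewhere it is determined by the invariance of $V-\max\{x,y\}$ under $R$ and under exchange of $x$ and $y$.*

This allocation is Rule F, because $(x-\frac12)^2-(y-\frac12)^2=(x-y)(x+y-1)$. Learning about the worse of two doubtful alternatives is thus the mirror image of learning about the better of two promising ones.

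The prescriptions in Theorems 2 and 3 are strict in the sense of Lemma 1(iii). In the learning region, $V>g$. There, away from ties, the alternative not prescribed is slack, by (9) or because the corresponding second derivative is zero. The only exception is for $x_0=x_0^*$, on the segment where $B'=1$ and its mirror image. In the interior of a stopping region, both alternatives are slack.

## 4. Conclusion

Both of KV's regimes follow from the affine identity (9) and the boundary equation (10). The identity turns optimality into a bound on a slope, and the equation shows when the bound holds. Like KV's theorems, our results leave out the intermediate range $0<x_0<x_0^*$. Lemma 4 shows that the slope condition fails there for the boundary of Theorem 2.

## APPENDIX

### Proof of Lemma 1: Verification

Let $V^\varepsilon$ be the convolution of $\widehat V$ with a smooth probability density supported in a ball of radius $\varepsilon$. Let $\tau_n$ be the minimum of $\tau$, $n$, and the exit time from $[1/n,1-1/n]^2$. Log odds are finite at all times, so $\tau_n\uparrow\tau$. Only one belief moves at a time, so for $\varepsilon<1/(2n)$ Itô's formula gives

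$$V^\varepsilon(\mathbf x(0))-\mathrm E\big[V^\varepsilon(\mathbf x(\tau_n))-2k\tau_n\big]=2k\,\mathrm E\int_0^{\tau_n}\Gamma^\varepsilon_t\,dt,\qquad \Gamma_t^\varepsilon=1-\frac{V^\varepsilon_{x_ix_i}(\mathbf x(t))}{\varphi(x_i(t))}\bigg|_{i=I_t}.$$

The derivative $V^\varepsilon_{x_ix_i}$ is a local average of the locally bounded function $\widehat V_{x_ix_i}$. Hence $\Gamma^\varepsilon$ is bounded on $[0,\tau_n]$ uniformly in $\varepsilon$, and $\Gamma_t=\liminf_{\varepsilon\to0}\Gamma_t^\varepsilon\ge0$. If $I_t$ is slack, then $\Gamma_t>0$. If $I_t$ is tight, then $\Gamma_t^\varepsilon\to0$.

For (i) and (iii) we may assume $\mathrm E\tau<\infty$. Let $\varepsilon\to0$, using Fatou's lemma, and then let $n\to\infty$. This gives

$$\widehat V(\mathbf x(0))-J\ \ge\ \mathrm E\big[(\widehat V-g)(\mathbf x(\tau))\big]+2k\,\mathrm E\int_0^\tau\Gamma_t\,dt,$$

which proves both parts.

For a strategy as in (ii), bounded convergence gives $\widehat V(\mathbf x(0))=\mathrm E[\widehat V(\mathbf x(\tau_n))-2k\tau_n]$. Since $\widehat V$ is bounded, $\mathrm E\tau<\infty$. Letting $n\to\infty$ gives $\widehat V(\mathbf x(0))=J$. ∎

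### Construction of the Belief Process

We use the standard weak solution of Tanaka's equation (see Karatzas and Shreve 1991). Let $Z$ be the canonical Brownian motion, and put $D=u_1(0)-u_2(0)+Z$. When $D\ge0$, set $I=1$ and $dS=dZ$. When $D<0$, set $I=2$ and $dS=-dZ$. Define $u_i$ by (1). Then $u_1-u_2=D$, so this is Rule L.

Rule F learns the alternative with the larger $|u_i|$. If both initial values are nonnegative, follow Rule L until a coordinate equals zero. Then freeze that coordinate and learn the other forever, with $dS=dZ$. For other initial signs, run this construction from $(|u_1(0)|,|u_2(0)|)$. Then restore the sign of each coordinate, changing the sign of $dS$ accordingly.

In each case $S$ is a Brownian motion, by Lévy's theorem. Draw $(\theta_1,\theta_2)$ from the prior, and change measure by the density

$$\exp\Big(\sum_i\theta_i\,[u_i(t)-u_i(0)]-t/2\Big).$$

By Girsanov's theorem, $S$ acquires the drift $\theta_{I_t}$. By Bayes' rule, $u_i$ is half the posterior log odds. The measures are equivalent on finite horizons, so the allocation rule still holds. ∎

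### Proof of Lemma 2: The Affine Identity

The formula for $K_{xx}$ follows from (6). For fixed $y$ and $x<b(y)$, (6) also shows that $K_{yy}$ is affine in $x$. It is therefore enough to find its values at the two ends.

As $x\uparrow b$, it tends to $\varphi(b)\,b'^2=\varphi(y)B'^2$, by (8). For the other end, differentiate the identity $K_y-K_x=\lambda$ along the diagonal. The mixed derivatives cancel, leaving $K_{yy}=K_{xx}=\varphi(y)$ at $x=y$. Interpolation gives (9). ∎

### Derivation of Equation (10) and Proof of Lemma 3

For $t=\frac12(1+\tanh w)$, we have $\varphi(t)\,dt=8k\cosh^2w\,dw$. We also have

$$b-y=\frac{\sinh\delta}{2\cosh B\cosh v},\qquad\frac{dv}{dy}=2\cosh^2v,\qquad2\cosh B\cosh v=\cosh\delta+\cosh s.$$

So (7), divided by $4k$, is

$$\sinh\delta\,(\cosh\delta+\cosh s)\,B'+\delta+\sinh\delta\cosh s=\lambda m.\tag{14}$$

This rearranges to (10). Denote the right side of (10) by $f(s,\delta)$. Its numerator is positive for $\delta>0$, since $\cosh\delta>1>\delta/\sinh\delta$.

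(i) For $\lambda=0$, the function $f$ is smooth on the whole plane. It lies in $(0,1)$ for $\delta>0$ and vanishes at $\delta=0$. So $-1<B'<0$ and $\delta'<-1$ until $\delta$ reaches zero, where $B'=-1$.

(ii) By (7), $b'$ has the sign of $h=1-\int_y^b\varphi$. Wherever $h=0$, we have $h'=\varphi(y)>0$. Hence $h>0$ and $B'>0$ after the initial point, and (14) gives $\delta<m$. On a bounded range of $v$, (10) shows that $\delta'=B'-1>0$ whenever $\delta$ is small enough. Thus $\delta$ stays in a compact subset of $(0,\infty)$ on that range, and the solution continues for all larger $v$.

(iii) We have $s'=f>0$, and $f_s$ has the sign of $-s$. Differentiating (10) gives

$$(B'-1)'=f_\delta\,(B'-1)+f_s\,f.$$

With $\rho=\exp(-\int f_\delta\,dv)$, the derivative of $\rho\,(B'-1)$ is $\rho f_sf$. ∎

### Proof of Lemma 4: The Threshold

By (14) with $\lambda=1$, there is exactly one point with $s=0$ and $B'=1$. Its coordinate $\delta^*$ is the positive root of

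$$\delta+(2+\cosh\delta)\sinh\delta=m.$$

Let $B_*$ be the solution through this point, which it passes at $v^*=-\delta^*/2$. By Lemma 3(iii), $B_*'<1$ at every other point.

Follow $B_*$ to the left for as long as $B_*'>0$. On this stretch $\delta\ge\delta^*$, because $\delta'\le0$. Also $\delta+\sinh\delta\cosh s<m$, by (14). These inequalities confine $(s,\delta)$ to a compact subset of $\{\delta>0\}$. So the solution reaches $B_*'=0$ at a finite $v$, where $s<0$. At that point $\int_y^b\varphi=1$ and $y+b<1$. Hence $[y,b]$ is the interval (3) for some $x_0^*\in(0,\frac12)$, and $B_*$ is the boundary for $x_0^*$.

Now take two outside options $x_0<\tilde x_0$, with boundaries $b$ and $\tilde b$. At the point $y$ where $\tilde b$ starts to solve (7), Lemma 3(ii) gives $\int_y^b\varphi<1=\int_y^{\tilde b}\varphi$. Solutions cannot cross, so $b<\tilde b$ from there on. By (7) and (8),

$$B'=\frac{y(1-y)}{k}\cdot\frac{b(1-b)}{b-y}\cdot\Big(1-\int_y^b\varphi\Big).$$

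The last two factors are nonnegative and strictly decreasing in $b$. So $B'>\tilde B'$ wherever both boundaries solve (7). Comparing with $B_*$ gives $B'<1$ everywhere if $x_0>x_0^*$, and $B'(v^*)>1$ if $x_0<x_0^*$. ∎

For the remark after Theorem 2, take $x_0=x_0^*$. At $v^*$ we have $B'=1$, $B''=0$, and $B=-v^*>0$. So $b'=B'\cosh^2v/\cosh^2B$ equals 1 there, and its derivative in $v$ is $-4\tanh B<0$. Thus $b'>1$ just to the left of that point, while $b'<1$ just to the right.

### Proof of Theorem 3

The pieces of $\overline X$ are smooth, with positive derivatives. They join with equal slopes at $\frac12$, by the choice of $\beta$. They also join with equal slopes at $x^*$, where $\overline X(x^*)=1-x^*$ and the slope is 1. So $\overline X'$ is positive and locally Lipschitz. Lemma 3 gives $\overline X(y)>y$ on $[x^*,1)$, hence $\overline X(1^-)=1$. Reflection gives the corresponding facts on $(0,x^*]$.

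Let $\widehat V$ be the function described in the theorem. We first examine it on the wedge $x\ge\max\{y,1-y\}$, where $\widehat V=x+K$. Write $K^\lambda$ for (5) with boundary $b_\lambda$. On the wedge,

$$K(x,y)=\begin{cases}K^1(x,y),&y\ge\frac12,\\ K^0(x,1-y),&x^*\le y\le\frac12,\\ 0,&y\le x^*.\end{cases}$$

Since $|B_0'|\le1$, $|B_1'|\le1$, and $\varphi(1-y)=\varphi(y)$, Lemma 2 gives $\widehat V_{xx}=\varphi(x)$ and $\widehat V_{yy}\le\varphi(y)$ a.e. where $x<\overline X(y)$. Where $x\ge\overline X(y)$, we have $\widehat V=x$. Also $0\le K\le-K_x\le1$, by (7) for $y\ge\frac12$ and because $\overline X(y)\le\beta$ for $y\le\frac12$.

Equation (7) gives $K_y-K_x=1$ on the edge $x=y$, and $K_x+K_y=0$ on the edge $x+y=1$. Therefore

$$\widehat V-\tfrac12(x+y)=K+\tfrac12(x-y)$$

has zero normal derivative on both edges of the wedge. By definition, this function is extended evenly across both edges. So $\widehat V$ has a locally Lipschitz gradient on the whole square.

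Each of the two reflections exchanges the coordinates and preserves $\varphi$. Hence the second-derivative inequalities hold a.e. on the square. Where $\widehat V>g$, and away from ties, the alternative farther from $\frac12$ is tight.

Finally, $\widehat V\ge g$. Since $R$ preserves the set $\{x\ge\overline X(y)\}$, equality holds exactly when $x\ge\overline X(y)$ or $y\ge\overline X(x)$. Lemma 1, applied with Rule F, completes the proof. ∎
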